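\documentclass[11pt]{amsart}
\usepackage{times,amssymb,amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand\reals{{\mathbb R}}
\newcommand\KK{{\mathbb K}}
\newcommand\cH{{\mathcal H}}
\newcommand\lm{\lambda_{\max}}
\newcommand\ii{{\mathrm i}}
\renewcommand\epsilon{\varepsilon}

\begin{document}
\title[The spectral bound and polynomials of higher degree]{How much a higher degree improves the spectral bound on codes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The spectral bound of Barg and Nogin comes from a Delsarte polynomial of nearly the smallest possible degree. We determine how much is gained by raising the degree. For codes on the sphere in $\reals^n$ with a fixed angle $\theta\in(0,\pi/2)$ and a bounded number of extra degrees, the optimum over polynomials of a given odd degree falls in steps. Away from the transition points we find its exact order as $n\to\infty$: it drops by a factor of order $n$ once in every $4/\sin\theta$ degrees. For $o(n)$ extra degrees we find two terms of the logarithm of the gain, up to an additional error $O(\ln n)$. The same holds in the real, complex and quaternionic projective spaces, with steps of length $2/\sin\theta$. The upper estimates use the known method of moving subspaces. The matching lower estimates are new and rest on an inequality for general orthogonal polynomials.
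\end{abstract}
\maketitle

\subsection*{1. Introduction.}
Let $X$ be a compact two-point homogeneous space, and consider codes in $X$ with a prescribed minimum distance. Delsarte's method \cite{del} bounds their size by $F(1)/F_0$. Here $F$ is any polynomial that has nonnegative coefficients $F_j$ in the zonal polynomials of $X$, with $F_0>0$, and is nonpositive at the allowed distances. Barg and Nogin \cite{bn} derived the classical estimates of \cite{mrrw,kl} from the Perron eigenvector of a truncated Jacobi matrix $S_k$. Their polynomial has degree $2k+1$ and is available for every $k$ above a threshold determined by the largest eigenvalue $\lm(S_k)$. In high dimensions their estimate deteriorates as $k$ grows, although the optimum over all polynomials of degree at most $2k+1$ can only improve.

This optimum is understood at the two ends of the range of degrees. For the smallest degrees the extremal polynomials were found by Sidelnikov and Levenshtein \cite{sid,lev}. Boyvalenkov, Danev and Bumova \cite{bdb} showed that on the sphere two more degrees do not help, and they gave a test for the existence of better polynomials; the next few degrees are studied in \cite{lift}. For unrestricted degree, a lower bound on the optimum was given by Samorodnitsky \cite{sam}. The classical exponents were improved in 2026 by OpenAI \cite{oai} and, for binary codes, by Alrabiah and Guruswami \cite{ag}. The method of \cite{oai} replaces the eigenvector by a subspace that moves with the code point; see Barg's exposition \cite{barg}. Salmon \cite{sal} then found the exact exponent of the unrestricted problem for the binary cube and the sphere. His lower bound is exponentially smaller than the spectral bound, so it leaves open how fast the improvement sets in.

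In this paper we answer that question for spheres and projective spaces, when the angle $\theta$ is fixed, the dimension $n$ grows, and the degree exceeds the threshold by $o(n)$. The answer depends on one number $\rho$, a rescaling of the amount by which $\lm(S_k)$ exceeds its threshold. The estimate of \cite{bn} has the order of the dimension $d_k$ of the $k$th harmonic space. We prove that the optimum in degree $2k+1$ has order
$$d_k\,n^{-\lfloor\rho\rfloor}$$
if $\rho$ is positive, bounded, and separated from the integers. For $1\le\rho=o(n)$ its logarithm is
$$\ln d_k-\rho\ln(eN/\rho)+o(\rho)+O(\ln n),$$
where $N$ is the real dimension of the underlying vector space. Thus the simplest moving-subspace polynomials are optimal for their degree, to this accuracy.

Our contribution is the lower bound, and its main step uses no group structure. Informally, a polynomial gains on the spectral bound by having zeros near the point $1$. An eigenvalue condition limits the number of such zeros, and positivity of the coefficients limits the gain to a factor of order $n$ for each pair of them.

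\subsection*{2. A lower bound for polynomials of a given degree}
Let $\mu$ be a probability measure on $[0,1]$, and let $p_0=1,p_1,\dots$ be its orthonormal polynomials, with positive leading coefficients. If $\mu$ comes from a space $X$, the point $x=1$ corresponds to distance zero. Denote by $S_k$ the matrix of multiplication by $x$ followed by projection on the polynomials of degree at most $k$. It is symmetric and tridiagonal, with diagonal $b_0,\dots,b_k$ and off-diagonal $a_0,\dots,a_{k-1}$, and its eigenvalues are the zeros of $p_{k+1}$. Call $F=\sum F_jp_j$ \emph{$s$-feasible} if $F_0>0$, all $F_j\ge0$, and $F\le0$ on $[0,s]$. In this notation the spectral bound reads as follows.

\begin{theorem}\label{thm:bn}\cite{bn}
Suppose that all products $p_ip_j$ have nonnegative coefficients and that $\lm(S_{k-1})\ge s$. Then there is an $s$-feasible $F$ of degree $2k+1$ with
$$\frac{F(1)}{F_0}\le\frac{4a_kp_k(1)p_{k+1}(1)}{1-\lm(S_k)}.$$
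\end{theorem}

To state a converse, fix integers $r,l\ge0$ and $q\in\{0,1\}$, and put
$$m=2r+2,\qquad D=m+2l+q+1 .$$
Assume that the support of $\mu$ has more than $D+2$ points. Let $\tilde p_j,\tilde a_j,\tilde S_j$ refer to the measure $d\tilde\mu=x^q(1-x)^md\mu$, which we do not normalize. If $q=0$ and $D=2k+1$, then $\tilde S_l$ is the compression of $S_k$ to the polynomials with a zero of order $r+1$ at $1$. Our hypothesis is that, for some $g,\gamma>0$,
\begin{equation}\label{eq:H}
\lm(\tilde S_l)<s\le1-g,\qquad \lm(S_D)\le1-g,\qquad
\tilde a_l^{-2}+\bigl((s-\tilde S_l)^{-1}\bigr)_{ll}\le\gamma .
\end{equation}
Write $Q=\tilde p_l$. To an $s$-feasible $F$ of degree at most $D$ we attach the function
$$\Phi(w)=\frac{F(1+w)}{(1+w)^qQ(1+w)^2}=\sum_{i\ge0}\phi_iw^i .$$
By \eqref{eq:H}, it is analytic for $|w|<g$ and positive for real $w$ in this disk. The first lemma says that $\Phi$ is controlled by its Taylor polynomial of degree $2r$.

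\begin{lemma}\label{lem:jet}
Assume \eqref{eq:H}. There are $\epsilon\in(0,g/4]$ and $C$, depending only on $g$ and $\gamma$, such that the number $A=\sum_{i\le2r}|\phi_i|\epsilon^{i-2r}$ satisfies
\begin{equation}\label{eq:jet}
|\phi_i|\le CA\epsilon^{2r-i}\qquad(i\ge0)
\end{equation}
and $F_0\le CA$.
\end{lemma}

\begin{proof}
Put $T(x)=\sum_{i<m}\phi_i(x-1)^i$ and $A_0=\sum_{i<m}|\phi_i|g^{i-m}$. Then $|T(x)|\le A_0(1-x)^m$ for $x\le1-g$. Write
$$F=x^qQ^2T+(1-x)^mR,$$
where $R$ is a polynomial of degree at most $2l+q+1$. Since $F\le0$ on $[0,s]$, the polynomial $U=A_0x^qQ^2-R$ is nonnegative there. By the theorem of Luk\'acs \cite[Theorem 1.21.1]{sze},
$$U=x^q(s-x)f^2+x^{1-q}f_1^2,\qquad \deg f\le l,\quad\deg f_1\le l+q,$$
with real $f,f_1$. The Gauss quadrature of $\mu$ with $D+1$ nodes has all its nodes in $[0,1-g]$, so $|\int x^qQ^2T\,d\mu|\le A_0\int Q^2d\tilde\mu=A_0$. Hence $\int U(1-x)^md\mu\le2A_0-F_0$. Put $f_2=x^{1-q}f_1$ and identify $f$ with its vector of coefficients in the basis $\{\tilde p_j\}$. Using $x\le1$ we obtain
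\begin{equation}\label{eq:two}
\bigl((s-\tilde S_l)f,f\bigr)+\int f_2^2\,d\tilde\mu\le2A_0-F_0 .
\end{equation}
Both terms on the left are nonnegative, so $F_0\le2A_0$.

Let $|z-1|\le g/2$ and $\mathbf u=(\tilde p_0(z),\dots,\tilde p_l(z))$. The three-term recurrence gives
$$(z-\tilde S_l)\mathbf u=\tilde a_l\tilde p_{l+1}(z)\mathbf e_l,$$
where $\mathbf e_l$ is the last unit vector. The distance from $z$ to the spectra of $\tilde S_l$ and $\tilde S_{l-1}$ is at least $g/2$. Applying this identity for $l-1$ and for $l$, we get
\begin{equation}\label{eq:u}
\|\mathbf u\|^2\le(1+4g^{-2})|Q(z)|^2,\qquad \tilde a_l|\tilde p_{l+1}(z)|\le2\|\mathbf u\| ,
\end{equation}
and $\|(s-\tilde S_l)^{-1/2}\mathbf u\|^2\le16g^{-2}\gamma\|\mathbf u\|^2$. By \eqref{eq:two} and the Cauchy--Schwarz inequality,
$$|f(z)|^2\le2A_0\|(s-\tilde S_l)^{-1/2}\mathbf u\|^2,\qquad
|f_2(z)|^2\le2A_0\bigl(\|\mathbf u\|^2+|\tilde p_{l+1}(z)|^2\bigr).$$
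Since $1/2\le|z|\le3/2$, it follows that $|R(z)|\le C_0A_0|z^qQ(z)^2|$ with $C_0=C_0(g,\gamma)\ge1$. The Taylor coefficients of $R/(z^qQ^2)$ at $1$ are $\phi_m,\phi_{m+1},\dots$, so Cauchy's estimate gives
\begin{equation}\label{eq:tail}
|\phi_i|\le C_0A_0(2/g)^{i-m}\qquad(i\ge m).
\end{equation}

It remains to control the coefficient of odd order $m-1=2r+1$. Let $\epsilon=g/(4C_0)$, and choose $w=\pm\epsilon$ so that $\phi_{m-1}w^{m-1}\le0$. From $\Phi(w)>0$ and \eqref{eq:tail},
$$|\phi_{m-1}|\epsilon^{m-1}\le A\epsilon^{2r}+2C_0A_0\epsilon^m ,$$
that is, $|\phi_{m-1}|\le A/\epsilon+gA_0/2$. Also $A_0\le A/g^2+|\phi_{m-1}|/g$, and therefore $A_0\le4A/\epsilon^2$. Together with \eqref{eq:tail}, this proves both claims.
\end{proof}

Next we bound $A$ by the growth of $\Phi$ along the imaginary axis.

\begin{lemma}\label{lem:herm}
Given $C,\epsilon$ and $\eta\in(0,1]$, there are $C_1$ and $h_0>0$ with the following property. Let $\Phi=\sum\phi_iw^i$ satisfy \eqref{eq:jet}, with $A$ defined as in Lemma \ref{lem:jet}. Suppose that $\sigma>0$, $h=\sqrt{r+1}/\sigma\le h_0$, and
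$$|\Phi(\ii v)|\le We^{\sigma^2v^2/2}\qquad(-3h\le v\le3h).$$
Then $A\le C_1e^{\eta r}W\sigma^{2r}/r!$.
\end{lemma}

\begin{proof}
Let $\kappa=12/\eta$, $\delta=\eta/(4\ln(3\kappa))$, $j=\lceil\delta r\rceil$, and $L=2r+j\le3r$. Put $h_1=\sqrt{2(L+1)}/\sigma\le3h$, and take $h_0$ so small that $\kappa h_1\le\epsilon/2$. Consider the polynomial
$$P(y)=\sum_{i\le L}\phi_i\Bigl(\frac{\ii y}{\sqrt2\,\sigma}\Bigr)^i,$$
and let $\|P\|$ be its $L_2$ norm for the standard Gaussian measure.

We compute this norm by the Gauss--Hermite rule with $L+1$ nodes $y_\nu$ and weights $w_\nu$. The nodes satisfy $|y_\nu|\le2\sqrt{L+1}$, so by \eqref{eq:jet}
$$|P(y_\nu)|\le We^{y_\nu^2/4}+B,\qquad B=2CAh_1^{2r}(h_1/\epsilon)^{j+1}.$$
The rule does not overestimate any even moment. Hence $\sum w_\nu e^{\tau y_\nu^2/2}\le(1-\tau)^{-1/2}$ for $0\le\tau<1$. Taking $\tau=L/(L+1)$, we get $\sum w_\nu e^{y_\nu^2/2}\le e^2\sqrt{L+1}$, and so
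$$\|P\|\le e(L+1)^{1/4}W+B .$$

Now let $|y|=Y=2\kappa\sqrt{L+1}$. The monic Hermite polynomial of degree $i\le L$ has norm $\sqrt{i!}$, and its zeros have modulus at most $Y/\kappa$. Expanding $P$ in these polynomials gives
$$|P(y)|\le\|P\|\sqrt{L+1}\;e^{L/\kappa}\,Y^L/\sqrt{L!}.$$
This circle corresponds to $|w|=\kappa h_1\le\epsilon/2$, so by Cauchy's estimate
$$A\le2(\kappa h_1)^{-2r}\max_{|y|=Y}|P(y)| .$$
We have $\kappa h_1=Y/(\sqrt2\sigma)$, $Y^2\le9\kappa^2(2r+1)$, $L!\ge(2r)!\,(2r+1)^j$, and $(2r)!\ge4^rr!^2/(2r+1)$. Therefore
$$A\le2(L+1)e^{L/\kappa}(3\kappa)^j\|P\|\frac{\sigma^{2r}}{r!}\le C_2e^{\eta r}(W+B)\frac{\sigma^{2r}}{r!},$$
where $C_2$ depends only on $\eta$. Finally, $(h_1\sigma)^{2r}/r!\le e^{6r+2}$. The contribution of $B$ to the right-hand side is thus at most $2CC_2e^{7r+2}(h_1/\epsilon)^{\delta r+1}A$. If $h_0$ is small enough, this is at most $A/2$ for all $r$.
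\end{proof}

\begin{theorem}\label{thm:gen}
Assume \eqref{eq:H}. Every $s$-feasible polynomial of degree at most $D$ satisfies
$$\frac{F(1)}{F_0}\ge c^{\,r+1}\,\frac{r!}{D^r}\;p_l(1)^2,$$
where $c>0$ depends only on $g$ and $\gamma$.
\end{theorem}

\begin{proof}
For $j\le D$ the zeros of $p_j$ are real and at most $1-g$, so $|p_j(1+\ii v)|\le p_j(1)e^{Dv^2/(2g^2)}$. Since $F_j\ge0$, the same inequality holds for $F$. The zeros of $x^qQ^2$ are real, so its modulus at $1+\ii v$ is at least $Q(1)^2$. Hence Lemma \ref{lem:herm} applies with $W=\Phi(0)$, $\eta=1$ and $\sigma^2=D\max(g^{-2},h_0^{-2})$. It gives
\begin{equation}\label{eq:crude}
A\le C_3^{\,r+1}\Phi(0)D^r/r!,\qquad C_3=C_3(g,\gamma).
\end{equation}
Now use $F_0\le CA$ and $F(1)=\Phi(0)Q(1)^2$. Since $\int p_l^2d\tilde\mu\le1$, inequality \eqref{eq:u} at $z=1$ shows that $p_l(1)^2\le(1+4g^{-2})Q(1)^2$.
\end{proof}

{\em Remark 1.} The polynomial of Theorem \ref{thm:bn} has the form $(x-s')f^2$, where $s\le s'<1$ and $f$ has nonnegative coefficients $f_i$. Within this class a higher degree is of little use. Suppose that $\lm(S_l)\le s$ and that $p_i(1)$ is nondecreasing in $i$. The ratio $F(1)/F_0$ increases with $s'$, and
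$$\int(x-s)f^2d\mu\le2a_lf_lf_{l+1}+\sum_{i>l}f_i^2\le2\sum_{i\ge l}f_i^2\le\frac{2f(1)^2}{p_l(1)^2}.$$
Thus $F(1)/F_0\ge\frac12(1-s)p_l(1)^2$, whatever the degree of $f$.

\medskip
To verify \eqref{eq:H} we shall compare largest eigenvalues with an error $o(1/n)$, where $n$ is a growing parameter. We write $a\asymp b$ if $a/b$ lies between positive constants. The \emph{corner} of a matrix is its principal submatrix on the last $\lceil n^{2/3}\rceil$ indices. Part (a) of the next lemma refines \cite[Lemma 2]{bn}.

\begin{lemma}\label{lem:eig}
Let $J$ be a symmetric tridiagonal matrix with rows $0,\dots,l$, diagonal entries $b_i\ge0$ and off-diagonal entries $a_i>0$. Let $\lambda$ be its largest eigenvalue and $v$ the positive unit eigenvector.

(a) Let $l\asymp n$, $\Lambda\asymp1$, and let $c>0$ be fixed. Suppose that the sum of row $i$ is at most $\Lambda-c(l-i)/n+O(1/n)$ for all $i$, and at least $\Lambda-O(n^{-1/2})$ for $l-\sqrt n\le i<l$. Then $\lambda=\Lambda+O(n^{-1/2})$, and the largest eigenvalue of the corner of $J$ is $\lambda+O(n^{-2})$.

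(b) Extend $J$ by one row and column, with entries $a_l>0$ and $b_{l+1}\ge0$. Suppose that the new largest eigenvalue is $\lambda+\Delta\le1$. Then, for $s>\lambda$,
$$v_l^2\le\frac{\Delta}{a_l^2},\qquad \bigl((s-J)^{-1}\bigr)_{ll}\le\frac1{a_l^2}\max\Bigl(1,\frac\Delta{s-\lambda}\Bigr).$$
\end{lemma}

\begin{proof}
(a) The number $\lambda$ is at most the largest row sum, and at least the Rayleigh quotient of the indicator of the last $\lfloor\sqrt n\rfloor$ indices. This gives the first claim. Consequently the rows with $i\le l-n^{2/3}/2$ have sums at most $(1-c'n^{-1/3})\lambda$, where $c'>0$. For such $i$,
$$\max_{j\le i}v_j\le(1-c'n^{-1/3})\max_{j\le i+1}v_j .$$
So the coordinates of $v$ outside the corner are at most $\exp(-c'n^{1/3}/3)$. Restricting $v$ to the corner proves the second claim.

(b) Let $J^-$ be $J$ without its last row and column. The function
$$\psi(x)=\frac1{((x-J)^{-1})_{ll}}=x-b_l-a_{l-1}^2\bigl((x-J^-)^{-1}\bigr)_{l-1,l-1}$$
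is increasing and concave for $x\ge\lambda$, with $\psi(\lambda)=0$ and $\psi'(\lambda)=v_l^{-2}$. The same identity for the extended matrix gives $\psi(\lambda+\Delta)=a_l^2/(\lambda+\Delta-b_{l+1})\ge a_l^2$. Both inequalities follow.
\end{proof}

\subsection*{3. Spheres and projective spaces}
Fix $\theta\in(0,\pi/2)$ and let $t=\cos\theta$. For the sphere in $\reals^n$ we use the variable $x(y,z)=\langle y,z\rangle\in[-1,1]$ and put
$$N=n,\qquad s=t,\qquad t_k=\lm(S_k).$$
Feasibility here requires $F\le0$ on $[-1,s]$. For the space of lines in $\KK^n$, where $\KK=\reals$, $\mathbb C$ or $\mathbb H$, we use $x(y,z)=|\langle y,z\rangle|^2\in[0,1]$ and put
$$N=n\dim_\reals\KK,\qquad s=t^2,\qquad t_k=\sqrt{\lm(S_k)}.$$
In each case $\cH_k$ is the $k$th space of real harmonics, $d_k=\dim\cH_k=p_k(1)^2$, and $M_k$ is the infimum of $F(1)/F_0$ over the $s$-feasible polynomials of degree at most $2k+1$. By Gauss quadrature, no such polynomial exists unless $t_k>t$.

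\begin{theorem}\label{thm:main}
Let $X$ run through one of these four families, with $n\to\infty$, and choose $k=k(n)$ so that $t_k\to t$. Put
$$\rho=\frac{Nt\,(t_k-t)}{4(1-t^2)} .$$

(a) If $r+\eta\le\rho\le r+1-\eta$ for a fixed integer $r\ge0$ and a fixed $\eta>0$, then $M_k\asymp d_kn^{-r}$.

(b) If $\rho\ge1$, then $\ln M_k=\ln d_k-\rho\ln(eN/\rho)+o(\rho)+O(\ln n)$.
\end{theorem}

The proof occupies Sections 3.1--3.3. Throughout, $r=o(n)$, and constants may depend on $t$.

\subsubsection*{\bf 3.1. \em The eigenvalues}
For a projective space, $d\mu$ is proportional to $(1-x)^\alpha x^\beta dx$, where $\beta=\frac12\dim_\reals\KK-1$ and $\alpha=N/2-\beta-2$. We shall apply Section 2 to this measure with $D=2k+1$.

For the sphere, let $F$ be feasible of degree at most $2k+1$, and write its even part as $G(x^2)$. Then $G$ is $t^2$-feasible for the real projective space, $\deg G\le k$, $G_0=F_0$ and $G(1)\le F(1)$. So for the lower bound we take the measure $\mu$ with $\alpha=(n-3)/2$, $\beta=-1/2$, and $D=k$.

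In both cases write $D=2l_0+q+1$ with $q\in\{0,1\}$. Let $J(a,b,l)$ be the matrix $S_l$ of the weight $(1-x)^ax^b$ on $[0,1]$. Then
$$\lm J(\alpha,\beta+q,l_0)=t_k^2,\qquad \tilde S_l=J(\alpha+m,\beta+q,l),\qquad l=l_0-m/2 .$$
For the sphere, the first equality holds because the Gegenbauer polynomial of degree $2j+q$ is $x^q$ times the $j$th orthogonal polynomial of the measure $x^qd\mu$, evaluated at $x^2$.

With $\nu_i=2i+a+b+1$ and $\nu=\nu_i+1$, the entries of $J(a,b,l)$ are \cite{sze}
$$b_i=\frac12\Bigl(1-\frac{a^2-b^2}{\nu_i^2-1}\Bigr),\qquad
a_i^2=\frac{(\nu^2-(a+b)^2)(\nu^2-(a-b)^2)}{16\nu^2(\nu^2-1)} .$$
Let $a\asymp l\asymp n$, $b=O(1)$ and $\Lambda_a(\nu)=1-a^2/\nu^2$. Then
\begin{equation}\label{eq:entries}
b_i=\tfrac12\Lambda_a(\nu_i)+O(n^{-2}),\qquad a_i=\tfrac14\Lambda_a(\nu_i+1)+O(n^{-2})
\end{equation}
in the corner, and the same holds for all $i$ with an error $O(1/n)$. So Lemma \ref{lem:eig}(a) applies with $\Lambda=\Lambda_a(\nu_l)$. It also applies to the matrix $S_k$ of the sphere itself, for which
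\begin{equation}\label{eq:geg}
b_i=0,\qquad a_i^2=\frac{\nu^2-\alpha^2}{4\nu^2-1},\qquad\nu=i+\alpha+1 .
\end{equation}
The largest eigenvalue increases with the order of the matrix. Therefore $t_k\to t$ implies that $l_0/\alpha\to u$, where $1+2u=1/\sin\theta$. Moreover, the measure $\mu$ satisfies $\lm(S_D)\le1-g$ for a fixed $g\in(0,1-t^2]$.

The largest eigenvalue of a nonnegative matrix is monotone and homogeneous in the entries. By Lemma \ref{lem:eig}(a), we may thus compare largest eigenvalues by comparing corners entry by entry. Increasing $l$ by one shifts $\nu$ by $2$ in \eqref{eq:entries}, and increasing $k$ by one shifts it by $1$ in \eqref{eq:geg}. Either step changes the largest eigenvalue by $O(1/n)$. More precisely, differentiating $\Lambda_\alpha$ gives
\begin{equation}\label{eq:step}
\rho(k+1)-\rho(k)\to\begin{cases}\frac12\sin\theta&\text{for the sphere,}\\ \sin\theta&\text{for the projective spaces.}\end{cases}
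\end{equation}

Put $c_*=4(1-t^2)/(Nt^2)$ and $\epsilon_n=n^{-1/3}+(r+\rho)/n$. In the corners $\alpha^2/\nu^2=1-t^2+O(\epsilon_n)$. Hence, for $0\le j\le m$,
\begin{equation}\label{eq:ratio}
\frac{\Lambda_{\alpha+j}(\nu)}{\Lambda_\alpha(\nu)}=1-c_*j\,(1+O(\epsilon_n)),\qquad
\frac t{t_k}=1-c_*\rho\,(1+O(\epsilon_n)).
\end{equation}
The corners of $\tilde S_l$ and $J(\alpha,\beta+q,l_0)$ have the same values of $\nu_i$. Taking $j=m$, we find
\begin{equation}\label{eq:low}
t^2-\lm(\tilde S_l)=2c_*t_k^2\bigl(r+1-\rho+O((r+\rho+1)\epsilon_n)\bigr).
\end{equation}

We also need the values of the polynomials at $1$. For the weight $(1-x)^ax^b$, the square of the orthonormal polynomial of degree $l$ at $1$ equals
$$(2l+a+b+1)\frac{\Gamma(l+a+1)\Gamma(l+a+b+1)}{\Gamma(a+1)^2\,l!\,\Gamma(l+b+1)} .$$
It follows that $d_i$ increases with $i$, and that $d_{i+1}/d_i$ has a finite limit greater than $1$ when $i/k\to1$. Passing from $(l,a)$ to $(l-1,a+2)$ multiplies this expression by $\omega^2(1+o(1))$, where $\omega=u(1+u)$. For the measure $x^qd\mu$ and degree $l_0$, the squared value is $d_k$ for a projective space and $d_{k-1}$ for the sphere. Therefore
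\begin{equation}\label{eq:Q}
Q(1)^2\asymp d_k\,\omega^{2r}e^{o(r)} .
\end{equation}

\subsubsection*{\bf 3.2. \em The lower bound}
Suppose that $t^2-\lm(\tilde S_l)\ge c/n$ for a fixed $c>0$. We claim that for every $\eta_1>0$ there is $c_1>0$ such that, for large $n$,
\begin{equation}\label{eq:LB}
M_k\ge c_1e^{-\eta_1r}\,d_k\,r!/N^r .
\end{equation}
Since $\tilde a_l\to t^2/4$, Lemma \ref{lem:eig}(b) shows that \eqref{eq:H} holds with $t^2$ in place of $s$ and with fixed $g,\gamma$. For bounded $r$ the claim is now Theorem \ref{thm:gen}. For growing $r$ we need the right value of $\sigma$ in Lemma \ref{lem:herm}.

Let $F$ be $t^2$-feasible for $\mu$, of degree at most $D$. Write $F/F(1)=\sum\pi_jP_j$, where the $P_j$ are the orthogonal polynomials of $\mu$ normalized by $P_j(1)=1$. Thus $\pi_j\ge0$ and $\sum\pi_j=1$, and
$$\frac{\Phi(w)}{\Phi(0)}=\sum_{j\le D}\pi_j\Phi_j(w),\qquad \Phi_j(w)=\frac{P_j(1+w)\,Q(1)^2}{(1+w)^qQ(1+w)^2}.$$
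Each $\Phi_j$ has $O(n)$ zeros and poles, all of them real and of modulus at least $g$. So, uniformly in $j$,
\begin{equation}\label{eq:log}
\ln\Phi_j(w)=y_jw-\kappa_jw^2/2+O(n|w|^3)\qquad(|w|\le g/2),
\end{equation}
with real $y_j,\kappa_j=O(n)$.

For the Jacobi polynomial $P$ of degree $j$ and weight $(1-x)^ax^b$, the differential equation gives
$$(\ln P)'(1)=\xi=\frac{j(j+a+b+1)}{a+1},\qquad -(\ln P)''(1)=\xi+\frac{\xi(\xi+b)}{a+2}.$$
Let $\xi_j$ and $\chi$ be the values of $\xi$ for $P_j$ and $Q$. Then $\chi=(1+o(1))\omega\alpha$, $y_j=\xi_j-2\chi-q$, and
\begin{equation}\label{eq:kappa}
\kappa_j=\xi_j+\frac{\xi_j^2}\alpha-2\Bigl(\chi+\frac{\chi^2}\alpha\Bigr)+O(m)=\omega^2N+O(|y_j|)+o(n).
\end{equation}

We show that only the indices with small $y_j/n$ matter. By \eqref{eq:jet}, \eqref{eq:crude} and $r=o(n)$,
$$\pi_j\Phi_j(w)\le\Phi(w)/\Phi(0)\le e^{o(n)}\qquad(-\epsilon/2\le w\le\epsilon/2).$$
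On this interval \eqref{eq:log} gives $\ln\Phi_j(w)\ge y_jw-C_4nw^2$ for a constant $C_4$. Fix a small $\delta>0$. If $|y_j|>\delta n$, then taking $w=\pm\delta/(2C_4)$ yields
$$\pi_j\le\exp\bigl(-\delta^2n/(4C_4)+o(n)\bigr).$$
For $v^2=O((r+1)/n)$ we have $|\Phi_j(\ii v)|\le e^{o(n)}$, so these indices contribute $o(1)$ to $\Phi(\ii v)/\Phi(0)$. For the other indices we use \eqref{eq:log} and \eqref{eq:kappa}. Given $\eta_2\in(0,1]$, a small enough $\delta$ gives, for large $n$ and $v$ in this range,
$$|\Phi(\ii v)|\le2\Phi(0)e^{\sigma^2v^2/2},\qquad\sigma^2=(1+\eta_2)\,\omega^2N .$$
All the estimates are uniform in $F$. Lemmas \ref{lem:jet} and \ref{lem:herm} now give
$$F_0\le2CC_1e^{2\eta_2r}\,\frac{F(1)}{Q(1)^2}\,\frac{\omega^{2r}N^r}{r!},$$
and \eqref{eq:LB} follows from \eqref{eq:Q}.

In part (a) of the theorem, \eqref{eq:low} shows that \eqref{eq:LB} applies with the given $r$. In part (b), let $\epsilon'=C_5(n^{-1/3}+\rho/n)$ with a large constant $C_5$. Then \eqref{eq:LB} applies with $r=\lceil(1+\epsilon')\rho\rceil$. Since $\epsilon'\ln(eN/\rho)\to0$, Stirling's formula gives
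\begin{equation}\label{eq:stir}
\ln\frac{N^r}{r!}=\rho\ln\frac{eN}\rho+o(\rho)+O(\ln n)\qquad\text{whenever }|r-\rho|\le\epsilon'\rho+3 .
\end{equation}
This proves both lower bounds.

\subsubsection*{\bf 3.3. \em The upper bound}
The construction in the next lemma is due to OpenAI \cite[Chapter 2]{oai}, and our proof follows the account of the binary case in \cite{barg}. We include it because we need the degree of the polynomial and the projective cases. In this subsection the sphere is treated in its own variable, and $S_{ij}$ denotes the entries of the Jacobi matrix of $X$.

Let $o\in X$, and let $I$ be an interval of indices ending at $k$. Suppose that the stabilizer of $o$ acts orthogonally on a Euclidean space $E$, and that $\varphi_i:E\to\cH_i$, $i\in I$, are isometric embeddings commuting with this action. Suppose also that for $Y\in E$ the projection of $x(o,\cdot)\varphi_iY$ on $\cH_j$ is $S^E_{ij}\varphi_jY$, where $S^E$ is symmetric, nonnegative, and has the same nonzero positions as $S$. Define
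$$\hat S_{ij}=(S^E_{ij})^2/S_{ij}\qquad(i,j\in I)$$
at these positions, and $\hat S_{ij}=0$ elsewhere. Let $\hat\lambda=\lm(\hat S)$, and let $v$ be the positive unit eigenvector.

\begin{lemma}\label{lem:move}
If $\hat\lambda>s$, then
$$M_k\le\frac{1-s}{\hat\lambda-s}\,\frac{Z^2}{\dim E},\qquad Z=\sum_{i\in I}v_ip_i(1).$$
\end{lemma}

\begin{proof}
Write $x(y,z)=\langle\ell_y,\ell_z\rangle$ with unit vectors $\ell_y$ in a Euclidean space $\mathcal W$; here $\ell_y=y$ for the sphere and $\ell_y=yy^*$ otherwise. Let $\nabla_{ij}:\cH_j\to\mathcal W\otimes\cH_i$ send $f$ to the projection of the function $z\mapsto\ell_zf(z)$. These maps are equivariant. By Schur's lemma and a computation of the trace,
$$\nabla_{ij}^*\nabla_{ij'}=0\quad(j\ne j'),\qquad\nabla_{ij}^*\nabla_{ij}=S_{ij}\frac{p_i(1)}{p_j(1)}\,{\rm Id}.$$
Also $\nabla_{ij}^*(\ell_o\otimes\varphi_iY)=S^E_{ij}\varphi_jY$. Put $V=\bigoplus_{i\in I}\cH_i$, and define $\Psi:E\to V$ and $B:V\to\mathcal W\otimes V$ by their nonzero blocks
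$$\Psi_i=\sqrt{\frac{v_ip_i(1)}Z}\;\varphi_i,\qquad
B_{ij}=\frac{S^E_{ij}}{S_{ij}}\sqrt{\frac{v_i\,p_j(1)}{\hat\lambda\,v_j\,p_i(1)}}\;\nabla_{ij}.$$
Then $\Psi$ is an isometry. The equation $\hat Sv=\hat\lambda v$ shows that $B^*B={\rm Id}$ and $B^*(\ell_o\otimes\Psi Y)=\hat\lambda^{1/2}\Psi Y$.

Let $\Pi_o=\Psi\Psi^*$, and let $\Pi_y$ be its image under a group element taking $o$ to $y$. The invariant kernel $K(y,z)={\rm tr}\,\Pi_y\Pi_z$ is nonnegative and positive semidefinite. The kernel $(x-\hat\lambda)K$ is also positive semidefinite, because it is the Gram kernel of the operators $\ell_y\otimes\Pi_y-\hat\lambda^{1/2}B\Pi_y$.

The matrix entries on $V$ of a plane rotation through an angle $\tau$ are trigonometric polynomials in $\tau$. Their degree is at most $k$ for the sphere, where $x=\cos\tau$, and at most $2k$ for a projective space, where $x=\cos^2\tau$. So $K$ is a polynomial in $x$ of degree at most $2k$. The average of $\Pi_y$ over $X$ is scalar on each $\cH_i$, with trace $v_ip_i(1)\dim E/Z$ there. Hence $K_0=(\dim E/Z)^2$, while $K(1)=\dim E$. The polynomial $F=(x-s)K$ is $s$-feasible, and $F_0\ge(\hat\lambda-s)K_0$.
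\end{proof}

We take $I$ to be the index set of the corner of $S_k$. Let $o$ be the first basis vector, and write $z=(z_1,z')$.

For the sphere, let $E$ consist of the homogeneous harmonic polynomials of degree $r$ in $z'$. Let $\varphi_iY$ be the product of $Y$ and the suitably normalized orthogonal polynomial of degree $i-r$ in $z_1$ for the weight $(1-z_1^2)^{\alpha+r}$. Then $S^E$ is given by \eqref{eq:geg} with $\alpha+r$ in place of $\alpha$ and with the same $\nu$. The multilinear monomials show that $\dim E\ge\binom{n-1}r$.

For a projective space, let $r'\in\{0,1\}$ be the parity of $r$. Let $E$ consist of the real polynomials that are harmonic and homogeneous of degree $r'$ in $z_1$, harmonic and homogeneous of degree $r$ in $z'$, and invariant under right multiplication of $z$ by unit scalars. The product of such a polynomial and the $j$th orthogonal polynomial in $x=|z_1|^2$ for the weight $(1-x)^{\alpha+r}x^{\beta+r'}$ is a spherical harmonic of degree $2j+r+r'$ \cite{koo}. Taking $j=i-(r+r')/2$ and normalizing, we obtain $\varphi_i$. The matrix $S^E$ is then given by \eqref{eq:entries} with $a=\alpha+r$ and with the same $\nu_i$ as $S$.

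To estimate $\dim E$ in this case, choose $r$ indices from $\{2,\dots,n\}$, add the index $1$ if $r$ is odd, and split them into pairs. The product of ${\rm Re}(z_a\bar z_b)$ over the pairs $\{a,b\}$ lies in $E$, so again $\dim E\ge\binom{n-1}r$. If $r=2j$, then $E$ is the $j$th harmonic space for the lines in $\KK^{n-1}$. With $\alpha'=\alpha-\beta-1$, its dimension is
$$\frac{2j+\alpha'+\beta+1}{\alpha'+\beta+1}\,\frac{(\alpha'+1)_j(\alpha'+\beta+1)_j}{j!\,(\beta+1)_j}\ge\frac{(\alpha')^{r}}{j!\,(j+1)!}\ge\frac{(2\alpha')^r}{(r+1)^2\,r!}.$$
Thus for even $r$, in all four families,
\begin{equation}\label{eq:dim}
\ln\dim E\ge\ln(N^r/r!)-o(r)-O(\ln n).
\end{equation}

By \eqref{eq:ratio}, the ratio $\hat S_{ij}/S_{ij}$ equals $1-c_*r(1+O(\epsilon_n))$ for the sphere. For a projective space it equals the square of such an expression, up to $O(n^{-2})$. In either case
\begin{equation}\label{eq:up}
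\hat\lambda-s=\frac{c_n}n\bigl(\rho-r+O((r+\rho+1)\epsilon_n)\bigr),\qquad c_n\asymp1 .
\end{equation}

For part (b), let $r$ be the largest even integer not exceeding $(1-\epsilon')\rho-\frac12$. Then $r\ge0$, $1/(\hat\lambda-s)=O(n)$ with $\hat\lambda>s$, and $Z^2\le(k+1)d_k$. The upper bound follows from Lemma \ref{lem:move}, \eqref{eq:dim} and \eqref{eq:stir}.

For part (a), \eqref{eq:up} gives $\hat\lambda-s\asymp1/n$, and $\dim E\ge\binom{n-1}r$. It remains to prove that $Z^2=O(d_k/n)$. If $I$ is extended to $k+1$, the largest eigenvalue of $\hat S$ becomes at most $\lm(S_{k+1})+O(n^{-2})=\hat\lambda+O(1/n)$. So $v_k^2=O(1/n)$ by Lemma \ref{lem:eig}(b). Let $i_0=\min I$. Substitute $p_i(1)=\sum_jS_{ij}p_j(1)$ in the definition of $Z$, and use $S_{ij}=(1+o(1))\hat S_{ij}$ for $i,j\in I$. This gives
$$Z\le(1+o(1))\hat\lambda Z+v_kp_{k+1}(1)+p_{i_0-1}(1).$$
Here $\hat\lambda\to s<1$, $p_{k+1}(1)=O(\sqrt{d_k})$, and $p_{i_0-1}(1)/\sqrt{d_k}$ is exponentially small in $n^{2/3}$. Hence $Z^2=O(d_k/n)$, and Theorem \ref{thm:main} is proved. \qed

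\subsubsection*{\bf 3.4. \em Consequences}
Let $k_0$ be the least index allowed in Theorem \ref{thm:bn}. For $k=k_0+O(1)$ we have $d_k\asymp d_{k_0}$, which is also the order of the spectral bound. By \eqref{eq:step} and Theorem \ref{thm:main}(a), the transition points are asymptotically $4/\sin\theta$ degrees apart on the sphere and $2/\sin\theta$ degrees apart in the projective spaces. For kissing numbers, each further factor of $n$ costs $8/\sqrt3$ degrees on average. On the sphere, the value of $\rho$ at $k_0$ lies between $\frac12\sin\theta-o(1)$ and $\sin\theta+o(1)$. So the polynomial of \cite{bn} with this index is optimal for its degree up to a constant factor.

Part (b) also gives the behavior of the exponent near the bound of \cite{kl}. On the sphere that bound is $H(u)=(1+u)\ln(1+u)-u\ln u$. Let $k=\lfloor(u+\delta)n\rfloor$ with $\delta>0$ fixed. By \eqref{eq:geg} and Lemma \ref{lem:eig}(a), $\rho/n$ tends to $\frac12\delta\sin\theta+O(\delta^2)$. Apply Theorem \ref{thm:main}(b) along sequences in which $\delta$ tends to zero slowly. It follows that the upper and lower limits of $n^{-1}\ln M_k$ both equal
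$$H(u+\delta)-\frac{\delta\sin\theta}2\,\ln\frac{2e}{\delta\sin\theta}+o(\delta)\qquad(\delta\to0).$$

We have not determined the exponent for a fixed $\delta>0$, nor the order of $M_k$ when $\rho$ tends to an integer. In the Hamming and Johnson spaces, Theorem \ref{thm:gen} applies, under \eqref{eq:H}, to polynomials that are nonpositive on a whole segment, as those of \cite{mrrw,bn} are. It does not cover polynomials that are required to be nonpositive only at the integer distances.

\end{document}
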